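# Thresholding Under Exact Predictive Parity Is Consistent for Two Groups but Not for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive parity asks for equal positive predictive values across protected groups. Under a condition of Zeng, Dobriban and Cheng, the best classifier with this property applies one threshold per group. This paper asks whether deterministic thresholds can meet the same requirement exactly on a finite sample and remain nearly optimal. For generic misclassification costs, the answer depends on the number $K$ of groups. For $K=2$, empirical risk minimization under exact parity is consistent. Its excess risk has order $1/\log^2 n$, and we find its limiting distribution. For $K\ge3$, no choice of exactly fair thresholds is consistent. We then allow a disparity of $n^{-\gamma}$ and show that, for almost all group proportions, the critical exponent for consistency is $\gamma=K/(K-1)$. The proofs combine local limit theorems with the distribution of Farey fractions.

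## 1 Introduction

Fairness criteria are defined for populations, but they are enforced on finite samples. A lender who adopts predictive parity [2] compares repayment rates among finitely many approved applicants. These rates are fractions, so their equality is a Diophantine condition.

Zeng, Dobriban and Cheng [1] give a condition under which fair Bayes-optimal classifiers are group-wise thresholding rules (GWTRs). Such rules never prefer a less qualified person to a more qualified member of the same group. Their algorithm, FairBayes-DPP, uses deterministic thresholds. It fixes one group's threshold and matches the other groups' empirical positive predictive values (PPVs) to that group's as closely as the sample allows.

This raises two questions. Can the match be exact without a lasting loss of accuracy? If not, how close can it be? In the population, the fair thresholds form a smooth curve for any number of groups. In a sample, two groups behave differently from three.

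Our contributions, under the conditions of Section 3, are as follows.

- For two groups, the PPVs that can be matched exactly have Poisson statistics at scale $1/\log n$ around the optimum. This gives consistency and an explicit limit law for the excess risk.
- For three or more groups, the exactly matched PPVs near the optimum have denominators bounded in probability. Exact parity then has a cost that does not vanish as $n$ grows.
- For $K\ge3$ groups, the smallest tolerance that restores consistency is generically $n^{-K/(K-1)+o(1)}$.

## 2 Related Literature

### 2.1 Predictive Parity

The population problem is studied in [1] and by Baumann, Hannák and Heitz [3]. The latter remark in a footnote that many target PPVs cannot be met precisely in finite groups. Canetti et al. [4] give distributions for which post-processing cannot equalize PPVs. Benger and Ligett [5] solve the problem with both predictive values equalized for finite-valued scores, and observe that deterministic thresholds may miss the optimal boundary. Other algorithms allow a prescribed tolerance [6, 7].

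Bell et al. [8] and Brzezinski et al. [9] count fair discretized rates or confusion matrices by computer enumeration. To our knowledge, earlier work does not determine when thresholds on a random sample attain exact parity, or at what cost.

### 2.2 Integer Matrices and Random Walks

Exact parity means that the $K\times2$ table of accepted individuals, by group and label, has rank one. Katznelson [10, 11] counts integer matrices of fixed rank. With entries at most $n$, the number of rank-one tables has order $n^2\log n$ for $K=2$ and $n^K$ for $K\ge3$.

Thresholds produce about $n^K$ of the $n^{2K}$ possible tables. Heuristically, one therefore expects about $\log n$ exact solutions for two groups and boundedly many otherwise, much as in Pólya's recurrence theorem [12]. Our tables lie on a thin random surface and are strongly dependent, so these counts do not prove our results. We do use the classical decomposition of singular matrices into lattices that underlies them.

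## 3 Problem Formulation and Notations

Let $X$ be a feature, $A\in\{1,\dots,K\}$ a protected attribute and $Y\in\{0,1\}$ a label. Write $p_a=P(A=a)>0$ and $\eta_a(x)=P(Y=1\mid X=x,A=a)$. Following [1], for a cost $c\in(0,1)$ let
$$R_c(f)=c\,P(\hat Y_f=1,Y=0)+(1-c)\,P(\hat Y_f=0,Y=1),$$
$$\mathrm{DPP}(f)=\sum_a\big|P(Y=1\mid \hat Y_f=1,A=a)-P(Y=1\mid \hat Y_f=1)\big|.$$

**Condition 3.1 (Regular scores).** Given $A=a$, the score $\eta_a(X)$ has the law of $h_a(U)$. Here $U$ is uniform on $[0,1]$, and $h_a:[0,1]\to[0,1]$ is continuous, strictly decreasing and $C^1$ on $(0,1)$.

Put $H_a(u)=\int_0^uh_a$. The GWTR accepting the top fraction $u_a$ of group $a$ has PPVs $H_a(u_a)/u_a$ and risk
$$R(u)=(1-c)P(Y=1)-\sum_ap_a\big[H_a(u_a)-cu_a\big].$$
For $\max_aH_a(1)<s<\min_ah_a(0)$, let $u_a(s)$ be the unique fraction with PPV $s$. Its threshold is $t_a(s)=h_a(u_a(s))<s$. Let $r=p_1u_1/(p_1u_1+p_2u_2)$ be the share of group 1 among those accepted from groups 1 and 2. Differentiating $H_a(u_a(s))=su_a(s)$ gives
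$$u_a'=-\frac{u_a}{s-t_a},\qquad r'=\frac{r(1-r)(t_2-t_1)}{(s-t_1)(s-t_2)}.\tag{1}$$

**Condition 3.2 (Nondegenerate optimum).** On the fair set
$$F=\{u\in[0,1]^K:\ u_{a'}H_a(u_a)=u_aH_{a'}(u_{a'})\text{ for all }a,a'\},$$
the function $R$ has a unique minimizer $u(s^\star)$, and it lies in $(0,1)^K$. The curvature $\kappa=\frac{d^2}{ds^2}R(u(s))\big|_{s^\star}$ is positive, and the thresholds $t_a^\star=t_a(s^\star)$ are not all equal.

We write $R^\star=R(u(s^\star))$ and label the groups so that $t_1^\star\ne t_2^\star$. Under the sufficient condition of [1], $R^\star$ is the fair Bayes risk. The first-order condition at $s^\star$ is
$$\sum_ap_au_a(s^\star)\frac{t_a^\star-c}{s^\star-t_a^\star}=0.\tag{2}$$
Equal thresholds would therefore all equal $c$, so the last requirement only says that the fairness constraint binds.

For example, take $h_a(u)=v_a(1-u)$, with the $v_a\le1$ not all equal and close to a common value above $c$. Both conditions hold, with $s^\star=(c+\bar v)/2$ and $\kappa=4/\bar v$, where $1/\bar v=\sum_ap_a/v_a$.

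**Condition 3.3 (Generic cost).** The number $s^\star$ is irrational. If $K=2$, so is $r(s^\star)$.

Equation (2) determines $c$ from $s^\star$, and $r$ is locally injective by (1). For a given distribution, Condition 3.3 thus excludes only countably many of the costs allowed by Condition 3.2.

Now draw $n$ i.i.d. observations, of which $n_a$ fall in group $a$. Rank each group by decreasing score, and let $S_a(m)$ count the positive labels among its first $m$ members.

**Definition 3.4 (Sample thresholding rule).** For $1\le m_a\le n_a$, the *rule* $f_m$ accepts every score in group $a$ that is at least its $m_a$-th largest sample score. Its empirical disparity is
$$\widehat{\mathrm{DPP}}(f_m)=\sum_a\left|\frac{S_a(m_a)}{m_a}-\frac{\sum_{a'}S_{a'}(m_{a'})}{\sum_{a'}m_{a'}}\right|.$$
The rule is *exact* if this vanishes. We write $\hat f_\delta$ for any minimizer of the empirical risk among rules with $\widehat{\mathrm{DPP}}\le\delta$. If there is no such rule, $\hat f_\delta$ rejects everyone.

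Fix $0<\zeta<\min_ap_au_a(s^\star)$. A *bulk* rule has $m_a\ge\zeta n$ for all $a$. An *exact level* is the common empirical PPV of an exact bulk rule.

We take $\eta$ as known to isolate the thresholding step. The results also apply conditionally to a score trained on independent data. One replaces $X$ by that score, provided the success probability increases with it and the conditions hold.

## 4 Thresholding Under Exact Predictive Parity

### 4.1 Exact Parity Is Consistent for Two Groups

**Theorem 4.1 (Main result).** Let $K=2$, assume Conditions 3.1–3.3, and set
$$\lambda=\frac{6}{\pi^2\,(s^\star-t_1^\star)(s^\star-t_2^\star)}.$$
For all real $x_0<x_1$,
$$P\left(\text{no exact level lies in }s^\star+\frac{[x_0,x_1]}{\log n}\right)\to e^{-\lambda(x_1-x_0)}.\tag{3}$$
Moreover, with $\mathcal E$ a standard exponential variable,
$$\log^2n\,\big[R_c(\hat f_0)-R^\star\big]\ \xrightarrow{d}\ \frac{\kappa}{8\lambda^2}\,\mathcal E^2.\tag{4}$$

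Exact solutions arise in two ways: either the common PPV or the share of group 1 among the accepted has denominator at most $\sqrt n$. By (1), each family contributes exactly half of $\lambda$. The main difficulty is to show that solutions do not cluster, within or across the two families.

### 4.2 Exact Parity Is Inconsistent for Three or More Groups

**Theorem 4.2.** Let $K\ge3$ and assume Conditions 3.1–3.3. There are a neighborhood $I$ of $s^\star$ and a constant $C$ such that, for all $Q\ge1$,
$$P(\text{some exact level in }I\text{ has denominator}>Q)\le C\left(Q^{2-K}+\frac{\log n}{\sqrt n}\right).\tag{5}$$
Consequently, with $\delta_n=0$,
$$\lim_{\xi\downarrow0}\ \limsup_{n\to\infty}\ P\big(\text{some rule has }\widehat{\mathrm{DPP}}\le\delta_n\text{ and }R_c\le R^\star+\xi\big)=0.\tag{6}$$

The conclusion covers every way of choosing the thresholds. It also gives a source of within-group unfairness that persists under the condition of [1]. With high probability, a deterministic selection from the sample that is exactly fair and close enough to optimal must pass over someone for a lower-ranked member of the same group.

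Some arithmetic condition is necessary. The walk $qS_a(m)-m$ descends in unit steps, so it cannot pass from positive to negative without vanishing. Levels of the form $1/q$ are therefore attained by every group whose PPV descends through them. This is the observation behind Problem A1 of the 2004 Putnam competition.

## 5 The Critical Tolerance

Consecutive empirical PPVs in the bulk differ by $O(1/n)$, so matching each group to a fixed anchor, as FairBayes-DPP does, gives disparity $O(1/n)$. A joint search over the thresholds can do better, up to the following limit.

**Theorem 5.1.** Let $K\ge3$, assume Conditions 3.1–3.3, and let $\delta_n=n^{-\gamma}$ with $\gamma>0$.

1. If $\gamma<K/(K-1)$, then $R_c(\hat f_{\delta_n})\to R^\star$ and $\mathrm{DPP}(\hat f_{\delta_n})\to0$ in probability.
2. If $\gamma>K/(K-1)$, then (6) holds along a set of sample sizes of density one, unless $(p_a)$ lies in a Lebesgue-null subset of the simplex. That subset depends only on $\gamma$ and the within-group distributions.

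The proof of part 2 shows that, below the critical tolerance, approximate parity near the optimum forces exact parity with high probability.

## 6 Summary and Discussion

Deterministic thresholds can equalize the empirical PPVs of two groups at a cost that vanishes like $1/\log^2n$. With more groups, a tolerance is generically necessary, and its critical exponent is $K/(K-1)$.

These asymptotic results concern parity on the sample, and population parity remains subject to sampling error. The obstruction is also specific to deterministic decisions. Accepting one boundary individual per group with a suitable probability equalizes the ratios of expected counts. We leave open the behavior at the critical exponent and for the exceptional proportions in Theorem 5.1.

## Appendix A. Proof of Theorem 4.1

**Additional notations.** Put $\omega=\sqrt n\log n$ and $m_a^\circ(s)=np_au_a(s)$. Fractions $b/q$ are in lowest terms. An event is *negligible* if its probability decays faster than every power of $n$. All our counts are polynomially bounded, so negligible events can be ignored in their moments.

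Let $I$ be a compact interval with $s^\star$ in its interior. We take it so small that, on a slightly larger compact interval $I'$, we have $p_au_a>\zeta$, $t_1\ne t_2$ and $t_a<\min I'$ for all $a$. Estimates are uniform over $s\in I'$.

Write the ranked scores as $h_a(U_{a,i})$, where the $U_{a,i}$ are uniform order statistics. Let $\mu_a(m)=\sum_{i\le m}h_a(U_{a,i})$, interpolated linearly. A sample is *typical* if, for all $a$, $i$ and $0\le m\le m'\le n_a$,
$$|n_a-np_a|\le\omega,\qquad |U_{a,i}-i/n_a|\le\omega/n,\tag{7}$$
$$|S_a(m')-S_a(m)-\mu_a(m')+\mu_a(m)|\le\sqrt{m'-m}\,\log n.\tag{8}$$
Atypical samples are negligible by the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities. Unless stated otherwise, we condition on groups and scores satisfying (7). The labels are then independent.

Since $h_a$ is monotone and bounded, (7) gives $\mu_a(m)=n_aH_a(m/n_a)+O(\omega)$ uniformly in $m$. Together with continuity of $h_a$, this yields
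$$\mu_a(m_a^\circ(s))=s\,m_a^\circ(s)+O(\omega),\qquad \mu_a'=t_a(s)+o(1)\ \text{ within }o(n)\text{ of }m_a^\circ(s).\tag{9}$$
Since $u_a$ is $C^1$, on typical samples we also have
$$m\ge\zeta n,\quad S_a(m)=sm+O(\omega)\quad\Longrightarrow\quad m=m_a^\circ(s)+O(\omega).\tag{10}$$

We use Platonov's local limit theorem (see [13]). For a sum $Z$ of independent Bernoulli variables with variance $\sigma^2$, and $\phi$ the standard normal density,
$$\sup_k\big|\sigma P(Z=k)-\phi((k-EZ)/\sigma)\big|\le C/\sigma.\tag{11}$$
A sum of $M$ consecutive labels ending within $o(n)$ of $m_a^\circ(s)$ has $\sigma^2\asymp M$. For such a sum,
$$P(Z=k)\le CM^{-1/2}e^{-(k-EZ)^2/(2M)}.\tag{12}$$
To see this, split $Z$ into two parts of comparable variance. One part must deviate from its mean by at least $|k-EZ|/2$. Apply Hoeffding's inequality to that part and (11) to the other.

The proof relies on three lemmas.

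**Lemma A.1.** On typical samples, the true and empirical risks of $f_m$ both equal $R((m_a/n_a)_a)+O(\omega/n)$. Further, let $\delta_n\to0$. For each $w>0$ there is $\xi>0$ such that, for large $n$, every rule with $\widehat{\mathrm{DPP}}\le\delta_n$ and $R_c\le R^\star+\xi$ is a bulk rule whose true and empirical PPVs are within $w$ of $s^\star$.

*Proof.* The true risk is $R((U_{a,m_a})_a)$, and $R$ is Lipschitz. The empirical risk is
$$\frac1n\sum_a\big[(1-c)S_a(n_a)+cm_a-S_a(m_a)\big].$$
The first claim follows from (7) and $S_a(m)=n_aH_a(m/n_a)+O(\omega)$. The same approximation shows that, when $\widehat{\mathrm{DPP}}\le\delta_n$, the vector $(m_a/n_a)_a$ satisfies the equations defining $F$ up to $o(1)$. Compactness and uniqueness of the minimizer give the second claim. ∎

**Lemma A.2.** For an interval $W\subset[0,1]$ and $1\le Q_1\le Q_2$,
$$\sum_{b/q\in W,\ Q_1\le q\le Q_2}q^{-2}\le CQ_1^{-2}+C|W|\big(1+\log(Q_2/Q_1)\big).$$
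If $|W|=O(1/\log n)$, $Q_1=n^\beta$ and $Q_2=n^{1/2-\beta}$ with $0<\beta<1/4$, the sum is $\frac6{\pi^2}(\frac12-2\beta)|W|\log n+o(1)$.

*Proof.* Fractions with denominators in $[Q,2Q)$ are $(2Q)^{-2}$-separated. Summing over dyadic $Q$ gives the bound. By Möbius inversion, $W$ contains $|W|\varphi(q)+O(d(q))$ fractions with denominator $q$. Here $\varphi$ is Euler's function and $d(q)=q^{o(1)}$ counts divisors. Now use $\sum_{q\le Q}\varphi(q)/q^2=(6/\pi^2)\log Q+O(1)$. ∎

**Tables and lattices.** A *table* is a vector $T=(m_1,k_1,m_2,k_2)$. It is *visited* if $S_a(m_a)=k_a$ for $a=1,2$, and *singular* if $m_1k_2=m_2k_1$. A singular table has *level* $k_1/m_1$ and *share* $m_1/(m_1+m_2)$.

Singular integer tables with level $b/q$, or with share $b/q$, lie respectively in the lattices
$$\{(xq,\,xb,\,yq,\,yb)\},\qquad\{(bx,\,by,\,(q-b)x,\,(q-b)y)\},\qquad x,y\in\mathbb Z.$$
We call these *level lattices* and *share lattices* of *height* $q$. Each has an orthogonal basis with lengths $\asymp q$. The *location* $s_\Lambda$ is $b/q$ for a level lattice and $r^{-1}(b/q)$ for a share lattice. We consider only locations in $I'$.

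Put $T^\circ(s)=(m_a^\circ(s),\,s\,m_a^\circ(s))_{a=1,2}$. The *center* $T^\circ(s_\Lambda)$ lies in the plane spanned by $\Lambda$. Let $V_\Lambda$ be the set of points of $\Lambda$ within $n^{2/3}$ of the center, and let $N_\Lambda$ count the visited ones.

A singular integer table with $m_1,m_2>0$ lies in exactly one lattice of each type. If its level has denominator $q$, its share has denominator at most $(m_1+m_2)/q$. For a visited table, one of the two heights is thus at most $\sqrt n$.

On typical samples, (10) puts a visited singular bulk table of level $s\in I$ within $O(\omega)$ of $T^\circ(s)$. Both of its lattices then have location $s+O(\omega/n)$, and the table is within $O(\omega)$ of both centers.

Finally, define $\Phi(T)=(k_a-\mu_a(m_a))_{a=1,2}$. With $s=s_\Lambda$, set
$$D_\Lambda=q^2(s-t_1(s))(s-t_2(s))\times\begin{cases}1&\text{for a level lattice,}\\|r'(s)|&\text{for a share lattice.}\end{cases}$$

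**Lemma A.3.** Let $\Lambda$ have height $q$.

(i) For all $M\ge1$ and $v\in\mathbb R^2$,
$$\sum_{T\in V_\Lambda}M^{-1}e^{-|\Phi(T)-v|^2/(2M)}\le C(q^{-2}+M^{-1}).$$
In particular, $EN_\Lambda\le Cq^{-2}$ when $q\le\sqrt n$.

(ii) Let $q\le n^{1/2-\beta}$ for a fixed $\beta>0$. Let $T_0$ be a table with $|\Phi(T_0)|\le2\omega$ whose ranks satisfy $m_a^\circ(s_\Lambda)-m_{0,a}\asymp M$ for $a=1,2$, where $M\ge n/\log^2n$. Then, uniformly,
$$E[N_\Lambda\mid T_0\text{ is visited}]=(1+o(1))/D_\Lambda.$$

*Proof.* Let $L(T)=(k_a-t_a(s_\Lambda)m_a)_{a=1,2}$. By (9), on the disc of radius $n^{2/3}$ around the center in the plane of $\Lambda$,
$$\Phi(T)-\Phi(T')=L(T-T')+o(|T-T'|).\tag{13}$$
In the coordinates $(x,y)$, the absolute determinant of $L$ is $q^2(s-t_1)(s-t_2)$ for a level lattice. For a share lattice it is $b(q-b)|t_1-t_2|$. By (1), it equals $D_\Lambda\asymp q^2$ in both cases.

Thus $L$ has a bounded inverse on the plane, and the points of $\Phi(V_\Lambda)$ are separated by a constant multiple of $q$. Each square of side $\sqrt M$ contains $O(1+M/q^2)$ of them, and summing over squares proves the inequality in (i). The bound on $EN_\Lambda$ follows from (12) with $v=0$ and $M=n$.

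For (ii), by (13) and the contraction principle, there is a point $z$ of the plane within $O(\omega)$ of the center with $\Phi(z)=\Phi(T_0)$. Given $T_0$, the variances $\sigma_a^2\asymp M$ of the two increments vary by $o(M)$ over the disc. Fix $\rho$. For $|T-z|\le\rho\sqrt M$, (11) and (13) give the visit probability
$$\prod_{a=1}^2\frac1{\sigma_a}\phi\left(\frac{L(T-z)_a}{\sigma_a}\right)+o(1/M).$$
There are $O(\rho^2M/q^2)$ such tables. Their Gaussian terms form a Riemann sum with cells of area $D_\Lambda$ and diameter $O(q)=o(\sqrt M)$. By (12) and the count in (i), the other tables contribute at most $q^{-2}$ times a quantity that vanishes as $\rho\to\infty$. Let $n\to\infty$ and then $\rho\to\infty$. ∎

We now prove (3). Fix $0<\beta<1/4$ and a large integer $\nu$. Divide $J=s^\star+[x_0,x_1]/\log n$ into blocks of length $w/\log n$, where $w=(x_1-x_0)/\nu$. Call their endpoints $s_0>\dots>s_\nu$.

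We *keep* a lattice if its height is in $[n^\beta,n^{1/2-\beta}]$ and its location is in $J$, at distance at least $\log^{-2}n$ from every $s_j$. Let $N_j$ be the sum of $N_\Lambda$ over kept lattices located in $(s_j,s_{j-1})$. Constants $C$ below do not depend on $\beta$ or $\nu$.

**Step 1: the other lattices contribute little.** A visited table in $V_\Lambda$, with $\Lambda$ kept, gives an exact level $s_\Lambda+O(n^{-1/3})\in J$. Conversely, on typical samples an exact level in $J$ gives $N_\Lambda>0$ for a lattice of height at most $\sqrt n$ located within $\log^{-2}n$ of $J$.

We bound $\sum q^{-2}$ over such lattices that are not kept, using Lemma A.2.

- Heights below $n^\beta$ contribute at most $C\beta+o(1)$. Indeed, the smallest height present tends to infinity, because $s^\star$ and $r(s^\star)$ are irrational.
- Heights above $n^{1/2-\beta}$ contribute at most $C\beta+o(1)$.
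- The remaining lattices lie near an endpoint and contribute $o(1)$.

By Lemma A.3(i), the probability in (3) differs from $P(N_1=\dots=N_\nu=0)$ by at most $C\beta+o(1)$.

**Step 2: conditional means.** Let $\mathcal F_j$ be generated by the labels of rank at most $m_a^\circ(s_j)$ in each group. Since $n^{2/3}=o(n/\log^2n)$, the count $N_j$ is $\mathcal F_j$-measurable. Apply Lemma A.3(ii) from the ranks $\lfloor m_a^\circ(s_{j-1})\rfloor$, with $M=n(s_{j-1}-s_\Lambda)$, and sum using Lemma A.2.

Level lattices contribute $(\frac12-2\beta)\lambda w+o(1)$. The fractions indexing share lattices lie in an interval of length $(|r'(s^\star)|+o(1))w/\log n$. The factor $|r'|$ cancels against the one in $D_\Lambda$, so they contribute the same amount. Outside a negligible event,
$$E[N_j\mid\mathcal F_{j-1}]=(1-4\beta)\lambda w+o(1).\tag{14}$$

**Step 3: very close solutions are rare.** For a kept $\Lambda$ of height $q$, call $T\in V_\Lambda$ *exceptional* if either

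(a) its other lattice is also kept, or

(b) another singular integer table lies within distance $n^{\beta/8}$ of it.

On typical samples, the visited tables have lattice coordinates $x,y\asymp n/q$ in a fixed box of side $\ell=C\omega/q\ge n^\beta$. We count the exceptional points of this box.

In case (a), the other height is $\asymp n/(q\gcd(x,y))$, so $\gcd(x,y)\ge n^{2\beta}/C$. Each $x$ has $n^{o(1)}$ divisors. This leaves at most $n^{o(1)}\ell(1+\ell n^{-2\beta})$ points.

In case (b), fix the nonzero difference $\Delta=(M_1,E_1,M_2,E_2)$ between the tables. Singularity of $T+\Delta$ is an affine equation in $(x,y)$. For the two types of lattice, its linear part is respectively
$$x(qE_2-bM_2)-y(qE_1-bM_1),$$
$$x\big(bE_2-(q-b)E_1\big)-y\big(bM_2-(q-b)M_1\big).$$
This vanishes identically only if $\Delta\in\Lambda$, which is impossible since $0<|\Delta|\le n^{\beta/8}=o(q)$. Each of the $O(n^{\beta/2})$ choices of $\Delta$ therefore gives $O(\ell)$ points.

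In total there are $O(\ell^2n^{-\beta/2})$ exceptional points, each visited with probability at most $C/n$. The expected number visited is $O(q^{-2}n^{-\beta/2}\log^2n)$. Let $\tilde N_j$ count only the nonexceptional tables in $N_j$. By Lemma A.2,
$$E(N_j-\tilde N_j)=o(1).\tag{15}$$

**Step 4: other pairs of solutions.** Take two tables $T,T'$ counted by $\tilde N_j$ on a typical sample, with levels $s,s'$. Their distance $d$ exceeds $n^{\beta/8}$. Put $M_a=m_a'-m_a$, so that $d\asymp\max_a|M_a|$. By (8) and (9), $k_a'-k_a=t_a^\star M_a+o(d)$. Hence
$$m_a'(s'-s)=(k_a'-k_a)-sM_a=-(s^\star-t_a^\star)M_a+o(d).$$
It follows that $M_1$ and $M_2$ have the same sign, and that $|M_1|\asymp|M_2|\asymp n|s'-s|\asymp d$. By (1), the shares of the two tables differ by
$$\frac{m_2M_1-m_1M_2}{(m_1+m_2)(m_1'+m_2')}=(r'(s^\star)+o(1))(s'-s),$$
which also has size $\asymp d/n$.

Fix the earlier table $T$ and the kept lattice $\Lambda'$ of $T'$, indexed by $b'/q'$. Let $M$ be $n$ times the distance from $b'/q'$ to the level or share of $T$, according to the type of $\Lambda'$. We have shown that $M_1,M_2\asymp M\ge n^{\beta/8}/C$. Given that $T$ is visited, (12) and Lemma A.3(i) bound the expected number of such $T'\in V_{\Lambda'}$ by $C(q'^{-2}+M^{-1})$.

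Now sum over $\Lambda'$ in the block. The first term gives $Cw+o(1)$ by Lemma A.2. For each type, the numbers $nb'/q'$ are $n^{2\beta}$-separated. The second term therefore gives $O(n^{-\beta/8}+n^{-2\beta}\log n)$. Since $E\tilde N_j\le Cw+o(1)$,
$$E[\tilde N_j(\tilde N_j-1)]\le Cw^2+o(1).\tag{16}$$

**Step 5: conclusion.** We have
$$0\le N_j-\mathbf 1\{N_j>0\}\le(N_j-\tilde N_j)+\tilde N_j(\tilde N_j-1).$$
Thus (14)–(16) give
$$E\big|P(N_j>0\mid\mathcal F_{j-1})-(1-4\beta)\lambda w\big|\le Cw^2+o(1).$$
Conditioning successively,
$$P(N_1=\dots=N_\nu=0)=\big(1-(1-4\beta)\lambda w\big)^\nu+O(\nu w^2)+o(1).$$
Let $n\to\infty$, then $\nu\to\infty$, then $\beta\to0$. With Step 1, this proves (3).

Let $d_n$ be the distance from $s^\star$ to the nearest exact level. By (3), $d_n\log n\xrightarrow{d}\mathcal E/(2\lambda)$. By Lemma A.1 and (10), an exact bulk rule with level $s\to s^\star$ has true and empirical risk
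$$R^\star+(\kappa/2+o(1))(s-s^\star)^2+O(\omega/n).$$
So $\hat f_0$ has risk at most $R^\star+o_P(1)$. By Lemma A.1, it is a bulk rule with probability tending to one, and its level $\hat s$ tends to $s^\star$. Comparing it with the nearest exact level gives
$$d_n^2\le(\hat s-s^\star)^2\le(1+o_P(1))\,d_n^2+O(\omega/n).$$
Since $\omega/n=o(\log^{-2}n)$, (4) follows. ∎

## Appendix B. Proof of Theorem 4.2

We first estimate how often one walk comes close to a line.

**Lemma B.1.** Let $x\in I$, $|x-b/q|\le q^{-2}$ and $0\le\varepsilon<1/2$. Condition on $S_a(m_0)=k_0$. Suppose that $z=m_a^\circ(x)+O(\omega)$ is a zero of
$$g(m)=xm-k_0-\mu_a(m)+\mu_a(m_0),$$
and that $M=z-m_0\to\infty$. Then the expected number of $m$ with $|m-z|\le M^{2/3}$ and $|S_a(m)-xm|\le\varepsilon$ is at most
$$C(\varepsilon+1/q)(1+q/\sqrt M).$$
If $\varepsilon q\to\infty$ and $q=o(\sqrt M)$, it equals $(2+o(1))\,\varepsilon/(x-t_a(x))$, uniformly.

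*Proof.* Only those $m$ with $xm$ within $\varepsilon$ of an integer contribute. Over $q$ consecutive integers, the points $xm$ modulo one are within $1/q$ of a translate of $\{0,1/q,\dots,(q-1)/q\}$, in some order. Each such block therefore has $2\varepsilon q+O(1)$ contributing indices.

For a contributing $m$, the required value of $S_a(m)$ exceeds its mean by $g(m)+O(1)$. By (9), $g(m)=(x-t_a(x)+o(1))(m-z)$. Summing (12) over blocks gives $C(\varepsilon q+1)M^{-1/2}(1+\sqrt M/q)$, which is the stated bound.

For the asymptotic formula, apply (11) on $|m-z|\le\rho\sqrt M$. The blocks give a Riemann sum for a Gaussian of total mass $1/(x-t_a(x))$, with weight $(2+o(1))\varepsilon$ per index. By (12), the remaining indices contribute a vanishing proportion as $\rho\to\infty$. ∎

Define
$$Z_a(x)=\#\{m\ge\zeta n:\ |S_a(m)-xm|\le\varepsilon\}.$$
By (9) and (10), the lemma applies to $EZ_a(x)$ with $m_0=k_0=0$ and $M\asymp n$. Taking $\varepsilon=0$, group $a$ attains the PPV $b/q\in I$ in the bulk with probability at most
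$$C(q^{-1}+n^{-1/2}).\tag{17}$$

The groups are independent under our conditioning. Exact levels with $Q<q\le\sqrt n$ therefore have total probability at most $\sum_{q>Q}q\,(C/q)^K=O(Q^{2-K})$.

For $q>\sqrt n$, first consider groups 1 and 2. On typical samples, each level in $I$ that both attain in the bulk is counted by some $N_\Lambda$ of height at most $\sqrt n$. There are $O(j)$ lattices of height $j$. By Lemma A.3(i), the expected number of these levels is at most $C\sum_{j\le\sqrt n}j\cdot j^{-2}=O(\log n)$.

By (17), group 3 independently attains any given one with $q>\sqrt n$ with probability $O(n^{-1/2})$. This proves (5).

Given $Q$, choose $w$ so that $[s^\star-w,s^\star+w]\subset I$ contains no fraction with denominator at most $Q$. This is possible because $s^\star$ is irrational. By Lemma A.1 and (5), the limit superior in (6) is at most $CQ^{2-K}$ for small $\xi$. Let $Q\to\infty$. ∎

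## Appendix C. Proof of Theorem 5.1

### C.1 Consistency above the critical tolerance

Choose $\alpha>\max(0,\gamma-1)$ and $\beta>0$ with
$$(K-1)\alpha+2K\beta<1.\tag{18}$$
Set $\varepsilon=n^{-\alpha}$ and $Q=n^{\alpha+2\beta}$. We show that, with probability tending to one, some bulk PPV $x\in I$ of group 1 has $Z_a(x)>0$ for every $a\ge2$.

This gives a rule with disparity $O(\varepsilon/n)=o(\delta_n)$. By (10), its empirical risk is at most $\max_{s\in I}R(u(s))+o(1)$. Since $I$ can be taken arbitrarily small, Lemma A.1 then proves part 1.

**Anchors.** Condition also on typical labels for group 1. Its bulk PPVs cross $I$ in steps of size at most $1/(\zeta n)$. We can thus select $\asymp n$ of them in $I$ that are $1/n$-separated.

By Dirichlet's theorem, each selected $x$ satisfies $|x-b/q|\le1/(qQ)$ for some $q\le Q$. Those with $q\le n^{\alpha+\beta}$ lie in $O(n^{2\alpha+2\beta})$ intervals of total length $O(n^{-\beta})$. By (18) there are $o(n)$ of them, and we discard them.

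The remaining set $\mathcal X$ has $\asymp n$ points, each with $n^\beta\le\varepsilon q\le n^{2\beta}$ and $q=o(\sqrt n)$. Let $Z=\sum_{x\in\mathcal X}\prod_{a\ge2}Z_a(x)$. Lemma B.1 gives
$$EZ_a(x)=\frac{(2+o(1))\varepsilon}{x-t_a(x)},\qquad EZ\asymp n\varepsilon^{K-1}\to\infty.$$

**Second moment.** Let $x\ge x'$ be in $\mathcal X$, and put $D=n(x-x')$. First suppose $D\ge n^\beta$. Condition on a point $(m_0,k_0)$ counted by $Z_a(x)$, where we may assume $|k_0-\mu_a(m_0)|\le\omega$. Form the function $g$ of Lemma B.1 for $x'$.

By the choice of $I'$, the slope of $g$ is bounded above and below by positive constants over the relevant ranks. Also $-g(m_0)\asymp D$ and $g(m_a^\circ(x'))=O(\omega)$. So $g$ has a zero $z=m_a^\circ(x')+O(\omega)$ with $M=z-m_0\asymp D$.

By (8), on typical samples every $m$ counted by $Z_a(x')$ has $|g(m)|\le1+\sqrt{|m-m_0|}\log n$. This implies $|m-z|\le M^{2/3}$, so Lemma B.1 applies.

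When $D<n^\beta$, we use instead that $Z_a(x')\le C\log^2n$ on typical samples. Indeed, by (8) and the slope bound, any two counted ranks differ by $O(\log^2n)$. Altogether,
$$E[Z_a(x)Z_a(x')]\le\begin{cases}(1+o(1))\,EZ_a(x)\,EZ_a(x'),&D\ge Q^2n^\beta,\\ C\varepsilon\,(\varepsilon+n^{2\beta}D^{-1/2}),&n^\beta\le D<Q^2n^\beta,\\ C\varepsilon\log^2n,&D<n^\beta.\end{cases}$$

Multiply over $a\ge2$ and sum over pairs. For fixed $x$, the values of $D$ are $1$-separated, and $(K-1)/2\ge1$. Hence the last two ranges contribute at most
$$Cn\varepsilon^{K-1}\big(n^{2\alpha+5\beta}\varepsilon^{K-1}+n^{2K\beta}\big),$$
which is $o((EZ)^2)$ by (18). Thus $EZ^2\le(1+o(1))(EZ)^2$, and Chebyshev's inequality gives $P(Z>0)\to1$. ∎

### C.2 Inconsistency below the critical tolerance

We now drop the conditioning. Take $\zeta$ and the endpoints of $I$ rational, and hold them fixed as $p=(p_a)$ varies. Note that the functions $u_a$ do not depend on $p$. Let $\theta_n(p)$ be the probability that some bulk rule has $0<\widehat{\mathrm{DPP}}\le\delta_n$ and $S_1(m_1)/m_1\in I$.

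Draw $n$ uniformly from $\{N,\dots,2N-1\}$ and $p$ uniformly from the simplex. Given $n$, the vector of group sizes is then uniform over the $\binom{n+K-1}{K-1}$ possibilities. So each size vector has probability at most $CN^{-K}$.

**Probability of a fixed candidate.** A *candidate* is an integer vector $(m_a,k_a)_{a\le K}$ with $\zeta N\le m_a\le2N$, whose ratios $k_a/m_a$ are not all equal but lie within $N^{-\gamma}$ of $x=k_1/m_1\in I$. Every rule in the event above realizes a candidate.

Only sizes $n_a\in[\zeta N,2N]$ are relevant. For these, (8) and the second part of (7) hold outside a uniformly negligible event. The equality $S_a(m_a)=k_a$ then forces
$$n_a=m_a/u_a(x)+O(\sqrt N\log N).$$
For each such size, the equality has probability $O(N^{-1/2})$ by (12). The groups are independent given their sizes. Summing over sizes, the candidate is realized with probability at most $CN^{-K}\log^KN$.

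**Number of candidates.** There are $O(N^2)$ choices of $(m_1,k_1)$. The other pairs lie in the triangle
$$\{(m,k):\ 0\le m\le2N,\ |k-xm|\le N^{-\gamma}m\},$$
which has area $4N^{2-\gamma}$. Since the ratios are not all equal, its lattice points are not collinear. By Pick's theorem, a convex lattice polygon of area $B\ge1/2$ contains at most $2B+2\le6B$ lattice points. Hence there are at most $CN^2(N^{2-\gamma})^{K-1}$ candidates.

Combining the two bounds,
$$\int\frac1N\sum_{N\le n<2N}\theta_n(p)\,dp\le CN^{K-(K-1)\gamma}\log^KN.$$
When $\gamma>K/(K-1)$, this is summable over $N=2^j$. So for almost every $p$, simultaneously for all rational choices of $\zeta$ and $I$, the dyadic averages of $\theta_n(p)$ tend to zero. For each such choice, $\theta_n(p)\to0$ along a set of density one.

Along that set, with probability tending to one, every bulk rule with PPVs in $I$ and $\widehat{\mathrm{DPP}}\le\delta_n$ is exact. Lemma A.1 and Theorem 4.2 now give (6). ∎
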